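\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\nid}{n_{\mathrm{id}}}
\newcommand{\ngauss}{n_{\mathrm{gauss}}}
\newcommand{\nsym}{n_{\mathrm{sym}}}
\newcommand{\nlc}{n_{\mathrm{lc}}}

\title{Unknown Covariance Costs a Factor of Two\\ in Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

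\begin{document}
\maketitle

\begin{abstract}
Let $K\subseteq\R^d$ be any set. We consider the task of telling $\cN(0,I_d)$ apart from $\cN(\mu,\Sigma)$, where $\mu\in K$ and $\Sigma$ is unknown and unrestricted. When $K$ is the complement of a Euclidean ball, this is known to take the same number of samples, up to a constant factor, as it does under the promise $\Sigma=I_d$. We prove that the same holds for \emph{every} $K$, and we find the optimal constant. If $n$ samples suffice under the promise, then $(2+o(1))n$ samples give the same error probability without it, uniformly in $d$ and $K$. For every $n$, some $K$ requires $2n$. We also determine the worst-case cost at every confidence level, up to universal constants, and give reductions for symmetric and log-concave alternatives.
\end{abstract}

\section{Introduction}

Detecting a shift in the mean of a standard Gaussian is a central problem of high-dimensional statistics. Its sample complexity depends on the set $K$ of possible shifts, and has been computed for ellipsoids, sparse vectors and many other sets~\cite{IS03,Bar02,CCT17}. Recently, Abdalla, Paouris and Vershynin~\cite{APV26} proposed a formula for an arbitrary set of directions, and Zheng and Wang~\cite{ZW26} showed that it is always correct up to constants.

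These results assume that the signal moves the mean and leaves the noise unchanged. Without this assumption, a change in covariance can hide the shift. For example, the statistic $\|\bar X\|_2^2$, computed from $n<d/\|\mu\|_2^2$ samples, has the same expectation under $\cN(0,I_d)$ as under $\cN(\mu,(1-n\|\mu\|_2^2/d)I_d)$. One cannot afford to check the assumption first, since testing a covariance matrix takes $\Omega(d)$ samples~\cite{CM13}.

Nevertheless, for $K=\{\mu:\|\mu\|_2\ge\epsilon\}$ the assumption can be dropped at the price of a constant factor. This was shown by Canonne, Chen, Kamath, Levi and Waingarten~\cite{CCKLW21} for $\epsilon\le1$, and by Diakonikolas, Kane and Pensia~\cite{DKP22} for all $\epsilon$. We ask whether this has anything to do with the Euclidean norm: \emph{over all sets $K$, how much can an unknown covariance cost?}

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
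\textbf{Problem:} Mean-Testing$(K,\cF,\delta)$, for a set $K\subseteq\R^d$ and a family $\cF$ of distributions

\smallskip
\textbf{Input:} Independent samples from a distribution $p$ on $\R^d$.

\smallskip
\textbf{Output:} Except with probability at most $\delta$,
\begin{itemize}[nosep]
\item (Completeness) ``ACCEPT'' if $p=\cN(0,I_d)$;
\item (Soundness) ``REJECT'' if $p\in\cF$ and the center of $p$ lies in $K$.
\end{itemize}}}
\medskip

We write $\nid(K,\delta)$, $\ngauss(K,\delta)$, $\nlc(K,\delta)$ and $\nsym(K,\delta)$ for the sample complexity when $\cF$ consists of, respectively, identity-covariance Gaussians, all Gaussians, all log-concave distributions, and all centrally symmetric distributions. In the first three cases the center is the mean. In the last it is the point $\mu$ such that $X-\mu$ and $\mu-X$ have the same law, and no moments are assumed. Testers may be randomized. Our question concerns the quantity
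\[
\Cost(n,\delta)=\sup\big\{\ngauss(K,\delta)\ :\ d\ge1,\ K\subseteq\R^d,\ \nid(K,\delta)\le n\big\}.
\]
Since $d$ is unrestricted, it is not clear a priori that even $\Cost(1,1/3)$ is finite.

\paragraph{Approach of \cite{DKP22}}
The tester of \cite{DKP22} takes the inner product of two independent sample means. This estimates $\|\mu\|_2^2$ without bias for every $\Sigma$, and the Carbery--Wright inequality shows that the estimate is rarely much smaller than its mean in absolute value. For another set $K$, one could try to replace $\|\mu\|_2^2$ by a polynomial of some degree $k$ that is large on $K$. However, the estimator then needs $k$ independent batches, and Carbery--Wright loses a further factor of $k$ in signal strength. Since $k$ may grow with $d$ while $n$ stays fixed, this gives no bound on $\Cost$.

\paragraph{Our Results}
Our main theorem identifies the cost asymptotically.

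\begin{theorem}\label{thm:two}
Fix $\delta\in(0,1/2)$. Then $\Cost(n,\delta)\ge2n$ for every $n\ge1$, and
\[
\Cost(n,\delta)=(2+o(1))\,n\qquad\text{as }n\to\infty.
\]
\end{theorem}

The second theorem gives up the sharp constant, but covers all $n$ and $\delta$ as well as non-Gaussian noise.

\begin{theorem}\label{thm:all}
Let $n\ge1$, $\delta\in(0,1/3]$ and $L=\lceil\log_2(1/\delta)\rceil$. The following hold with universal constants.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\Cost(n,\delta)=\Theta\Big(\frac{L}{\log(1+L/n)}\Big)$. In particular, $\ngauss(K,1/3)=\Theta(\nid(K,1/3))$ for every $K$.
\item If $\nid(K,\delta)\le n$, then $\nsym(K,\delta)=O(n+L\log(2d))$.
\item If in addition $K\subseteq\{\mu:\|\mu\|_2\le R\}$ for some $R\ge1$, then $\nsym(K,\delta)=O(n+L\log(2R))$ and $\nlc(K,\delta)=O(nR^2+L)$.
\end{enumerate}
The testers remain sound when the center lies in the larger set $\{t\mu:\mu\in K,\ |t|\ge1\}$.
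\end{theorem}

At constant error, every identity-covariance rate, including the general formula of \cite{APV26,ZW26}, therefore holds for unknown covariance too. For instance, take $s$-sparse means of norm at least $\epsilon$, with $s\le\sqrt d$. The optimal rate $\max(1,s\log(1+d/s^2)/\epsilon^2)$ of \cite{CCT17} holds against all Gaussians. If $\epsilon\le1$, it also holds against all symmetric and all log-concave distributions.

The core of Theorem~\ref{thm:two} is Algorithm~\ref{alg}. It takes a function $g$ that is small under the null, and detects every $\mu$ for which $|\E\,g(\sqrt n\mu+G)|$ is noticeable, where $G\sim\cN(0,I_d)$. It does so by evaluating the Taylor terms of this expectation at a few \emph{complex} linear combinations of the samples.

\begin{algorithm}[h]
\caption{ComplexTester}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Samples $X_1,\dots,X_N$, a function $g$, and parameters $\rho,\tau\in(0,1)$ and $J\le N/2-1$.
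\State Write $\E\,g(\theta+G)=\sum_{k\ge0}T_k(\theta)$, with $T_k$ a homogeneous polynomial of degree $k$.
\State Apply an orthogonal $N\times N$ matrix with first row $(1,\dots,1)/\sqrt N$ to the list of samples. Call the resulting vectors $Y,W_1,\dots,W_{N-1}$.
\State For $t=1,\dots,J$, set $V_t=\big(\rho\,(Y+\ii W_1)+\sqrt{1-\rho^2}\,(W_{2t}+\ii W_{2t+1})\big)/\sqrt2$.
\State \Return ``REJECT'' if $|T_k(V_t)|\ge\tau$ for some $k\ge1$ and $t\le J$, and ``ACCEPT'' otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Our Technique}
The power function of any identity-covariance tester supplies polynomials $T_1,T_2,\dots$, one of which is large at each point of $K$. What we need is an anti-concentration bound for them that loses only a constant per degree. Under the alternative, $Y+\ii W_1$ equals $\sqrt N\mu+Z$, where $Z$ has the same law as $\zeta Z$ for every complex $\zeta$ of modulus one, \emph{whatever $\Sigma$ is}. By Jensen's formula, the geometric mean of $|T_k(\sqrt N\mu+\zeta Z)|$ over the circle is at least $|T_k(\sqrt N\mu)|$. So this step loses nothing, at any degree. The price is paid under the null, where the imaginary part doubles the variance. This is the factor of two.

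Two more steps preserve the error probability exactly. We replace the given tester by a nonnegative polynomial of bounded degree, and use Algorithm~\ref{alg} to catch the means for which the replacement matters. We then use the argument of \cite{DKP22} to catch the covariances that bias this polynomial.

For Theorem~\ref{thm:all} we use a line in place of the circle. From the samples we build a vector $s\mu+W$, where the random scalar $s$ is independent of the noise $W$. A Hermite polynomial evaluated at this vector is a polynomial in $s$ whose leading coefficient does not involve $W$, so it cannot often be small.

Several ingredients come from earlier work. Cancelling Gaussian noise with imaginary noise is a known device for unbiased estimation~\cite{Ste89,SND05}, and our variance computation is Bargmann's isometry~\cite{Bar61}. With identity covariance, Nagda and Wein~\cite{NW26} improve tests using Hermite truncation and reverse hypercontractivity, and \cite{ZW26} use tensor certificates and report a test based on complex polynomials. Our lower bound of $2n$ adapts the heteroscedastic sparse mixtures of Cai, Jeng and Jin~\cite{CJJ11}. We are not aware of any earlier upper bound on $\Cost$.

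\begin{remark}
Our results concern sample complexity, and we do not claim that the reductions run in polynomial time. We also do not know whether the dependence on $d$ and $R$ in Theorem~\ref{thm:all}(b) and (c) is necessary.
\end{remark}

\section{Proof of Theorem~\ref{thm:two}}

\paragraph{Notation and Background}
Throughout, $G\sim\cN(0,I_d)$ and $\|g\|_{L_q}=(\E|g(G)|^q)^{1/q}$. For a real tensor $T$ of order $k$, we write $\|T\|$ for its Frobenius norm and $T(z)=\langle T,z^{\otimes k}\rangle$ for the associated polynomial on $\mathbb C^d$. Suppose $A_1,\dots,A_m$ are independent random tensors with $\E\langle S,A_j\rangle^2\le c_j\|S\|^2$ for all $S$. The second-moment matrix of their tensor product is a Kronecker product, so
\begin{equation}\label{eq:kron}
\E\langle T,A_1\otimes\dots\otimes A_m\rangle^2\le c_1\cdots c_m\|T\|^2.
\end{equation}
The Hermite tensors are $H_k(x)=\E(x+\ii G)^{\otimes k}$. We rely on five classical facts.

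\begin{fact}[Hermite expansion~\cite{Bar61,Jan97}]\label{f:herm}
Every real $g\in L_2$ has an orthogonal expansion $g=\sum_{k\ge0}\langle T_k,H_k\rangle$ with symmetric tensors $T_k$, and
\[
\|g\|_{L_2}^2=\sum_k k!\,\|T_k\|^2,\qquad \E\,g(\theta+G)=\sum_kT_k(\theta).
\]
If $G'$ is an independent copy of $G$, then $\E|T_k((G+\ii G')/\sqrt2)|^2=k!\,\|T_k\|^2$.
\end{fact}

For complex $z$ with $|z|\le1$, the noise operator is $U_zg=\sum_kz^k\langle T_k,H_k\rangle$. For real $\rho$, it satisfies $U_\rho g(x)=\E\,g(\rho x+\sqrt{1-\rho^2}\,G)$.

\begin{fact}[Carbery--Wright~\cite{CW01}]\label{f:cw}
If $X$ is log-concave and $P$ is a real polynomial of degree at most $D$, then $\P(|P(X)|<\alpha\,\E|P(X)|)\le C_*D\alpha^{1/D}$ for all $\alpha>0$, where $C_*$ is universal.
\end{fact}

\begin{fact}[Reverse hypercontractivity~\cite{Bor82}]\label{f:rev}
If $\Gamma,\Gamma'$ are $\rho$-correlated standard Gaussian vectors and $0<\rho<1$, then $\P(\Gamma\in A,\Gamma'\in B)\ge(\P(\Gamma\in A)\,\P(\Gamma\in B))^{1/(1-\rho)}$ for all Borel sets $A,B$.
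\end{fact}

\begin{fact}[Complex hypercontractivity~\cite{Epp89}]\label{f:epp}
There is a convex open subset $\Omega$ of the unit disc, containing $(-1,1)$ and independent of $d$, such that $\|U_zg\|_{L_4}\le\|g\|_{L_4}$ for all $z\in\Omega$ and $g\in L_4$.
\end{fact}

\begin{fact}[Convex acceptance regions suffice~\cite{Bir55,MT67}]\label{f:convex}
For every measurable $\phi:\R^d\to[0,1]$ there is a convex set $A$ with $\P(G\in A)\ge\E\,\phi(G)$ and $\P(\theta+G\in A)\le\E\,\phi(\theta+G)$ for all $\theta\ne0$.
\end{fact}

\subsection{Three lemmas}

We begin with the guarantee for Algorithm~\ref{alg}. None of the constants in this subsection depend on $d$.

\begin{lemma}\label{l:complex}
For all $\rho,\beta\in(0,1)$ there are $\tau$, $J$ and $\eta\in(0,\beta/2]$ with the following property. Let $\|g\|_{L_2}\le\eta$, $n\ge1$ and $N\ge\max(2n/\rho^6,\,2J+2)$. Then Algorithm~\ref{alg} accepts $\cN(0,I_d)$ with probability at least $1-\beta$. It rejects $\cN(\mu,\Sigma)$ with probability at least $1-\beta$ whenever $|\E\,g(\sqrt n\mu+G)|\ge\beta$.
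\end{lemma}

\begin{proof}
Set $\tau=\beta(1-\rho)/2$ and $c=\log(1/\rho)/\log(2/\rho)$. Choose, in this order, $\kappa\in(0,1)$, an integer $J$ and $\eta\in(0,\beta/2]$ such that
\[
\kappa^{1-\rho}/c\le\beta/2,\qquad(1-\kappa)^J\le\beta/2,\qquad J\eta^2/\tau^2\le\beta.
\]

\paragraph{Completeness}
Each $V_t$ is distributed as $(G+\ii G')/\sqrt2$. By Fact~\ref{f:herm} and Markov's inequality, the rejection probability is at most $J\sum_kk!\|T_k\|^2/\tau^2\le\beta$.

\paragraph{Soundness}
We have $Y=\sqrt N\mu+W_0$, where $W_0,\dots,W_{N-1}$ are independent $\cN(0,\Sigma)$ vectors. Put $Z_t=(W_{2t}+\ii W_{2t+1})/\sqrt2$ and $v=\rho\sqrt{N/2}\,\mu$, so that
\[
V_t=v+\rho Z_0+\sqrt{1-\rho^2}\,Z_t.
\]
Since $|T_0|\le\eta\le\beta/2$, we have $\sum_{k\ge1}|T_k(\sqrt n\mu)|\ge\beta/2>\sum_{k\ge1}\tau\rho^k$. Fix $k\ge1$ with $|T_k(\sqrt n\mu)|\ge\tau\rho^k$. As $\rho\sqrt{N/2}\ge\rho^{-2}\sqrt n$, homogeneity gives $|T_k(v)|\ge\tau\rho^{-k}$.

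Let $B=\{z\in\mathbb C^d:|T_k(v+z)|\ge\tau\}$. We first show that $\P(Z_0\in B)\ge c$. Fix $z$ and factor
\[
P(\zeta):=T_k(v+\zeta z)=T_k(v)\prod_{j=1}^k(1-a_j\zeta),
\]
where some $a_j$ may be zero. By Jensen's formula, the geometric mean of $|P|$ on the unit circle is $M=|T_k(v)|\prod_j\max(1,|a_j|)$. Hence $\tau\le\rho^kM$, and $|P|\le2^kM$ on the circle. Let $x$ be the fraction of the circle on which $|P|\ge\tau$. Averaging $\log(|P|/M)$ gives
\[
0\le xk\log2+(1-x)k\log\rho,
\]
that is, $x\ge c$. This holds for every $z$, and $\zeta Z_0$ has the law of $Z_0$ whenever $|\zeta|=1$. Thus $\P(Z_0\in B)\ge c$.

Next we amplify. Let $A$ be the set of $z$ for which $\P(\rho z+\sqrt{1-\rho^2}Z_1\in B)<\kappa$. The $Z_t$ are images of independent standard Gaussian vectors under a single real-linear map, so Fact~\ref{f:rev} applies and gives
\[
\kappa\ge\P\big(Z_0\in A,\ \rho Z_0+\sqrt{1-\rho^2}Z_1\in B\big)\ge\big(c\,\P(Z_0\in A)\big)^{1/(1-\rho)}.
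\]
Therefore $\P(Z_0\in A)\le\beta/2$. Given any value of $Z_0$ outside $A$, the $J$ events $|T_k(V_t)|\ge\tau$ are independent, and each has probability at least $\kappa$. The acceptance probability is thus at most $\beta/2+(1-\kappa)^J\le\beta$.
\end{proof}

Although we cannot test whether $\Sigma$ is close to $I_d$, we can test whether it biases a given polynomial of bounded degree. The proof follows \cite{DKP22}.

\begin{lemma}\label{l:bias}
For all $D\ge1$ and $\beta\in(0,1)$ there is an $N_0$ with the following property. Let $Q$ be a real polynomial of degree at most $D$ with $\|Q\|_{L_2}\le2$, and let $N\ge\max(n,N_0)$. Then some tester with $N$ samples accepts $\cN(0,I_d)$ with probability at least $1-\beta$, and rejects $\cN(\mu,\Sigma)$ with probability at least $1-\beta$ whenever
\[
\Delta:=\E\,Q(\sqrt n\mu+\Sigma^{1/2}G)-\E\,Q(\sqrt n\mu+G)
\]
satisfies $|\Delta|\ge\beta$.
\end{lemma}

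\begin{proof}
Write $Q=\sum_{k\le D}\langle T_k,H_k\rangle$ and $\theta=\sqrt n\mu$. The Hermite tensors have generating function $\sum_k\langle z^{\otimes k},H_k(x)\rangle/k!=\exp(z^\top x-\|z\|_2^2/2)$. For $x\sim\cN(\theta,\Sigma)$, its expectation is $\exp(z^\top\theta+z^\top(\Sigma-I_d)z/2)$. Comparing coefficients yields
\[
\Delta=\sum_{k\le D}\ \sum_{1\le j\le k/2}\frac{k!}{(k-2j)!\,j!\,2^j}\,\big\langle T_k,\ \theta^{\otimes(k-2j)}\otimes(\Sigma-I_d)^{\otimes j}\big\rangle.
\]
Form $D$ disjoint batches of $b=\lfloor N/D\rfloor$ samples. In each term, assign distinct batches to the $k-j$ factors. Replace each factor $\theta$ by $\sqrt n$ times the mean of its batch, and each $\Sigma$ by the unbiased sample covariance $\widehat\Sigma$ of its batch. The resulting statistic $\widehat\Delta$ is a polynomial of degree at most $D$ in the samples, and $\E\widehat\Delta=\Delta$. Choose $\alpha>0$ with $C_*D\alpha^{1/D}\le\beta$, and reject if $|\widehat\Delta|\ge\alpha\beta$. Soundness follows from Fact~\ref{f:cw}, since $\E|\widehat\Delta|\ge|\Delta|\ge\beta$.

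Under the null, each estimate of $\theta$ is centered and has covariance $(n/b)I_d\preceq2DI_d$. Also, $\E\langle S,\widehat\Sigma-I_d\rangle^2\le2\|S\|^2/(b-1)$ for every matrix $S$. Each term has $j\ge1$ and $\|T_k\|\le2$, so \eqref{eq:kron} gives $\E\widehat\Delta^2=O_D(1/N)$. Completeness follows from Markov's inequality once $N_0$ is large.
\end{proof}

The last lemma approximates a smoothed tester by a polynomial. It is essential that the polynomial is nonnegative \emph{everywhere}, because we will evaluate it on data whose law may be singular with respect to the null.

\begin{lemma}\label{l:poly}
For all $\rho,\eta\in(0,1)$ there is a $D$ such that, for every measurable $\phi:\R^d\to[0,1]$, some polynomial $Q\ge0$ of degree at most $D$ satisfies $\|Q-U_\rho\phi\|_{L_2}\le\eta$.
\end{lemma}

\begin{proof}
Let $\psi=U_\rho\phi$ and $h=\sqrt\psi$; both take values in $[0,1]$. Let $G,G_r$ be $r$-correlated standard Gaussians. Jensen's inequality, the bound $|\sqrt a-\sqrt b|^2\le|a-b|$ and Fact~\ref{f:herm} give
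\[
\|h-U_rh\|_{L_4}^4\le\E|h(G)-h(G_r)|^4\le\E|\psi(G)-\psi(G_r)|^2\le2\sup_k(1-r^k)\rho^{2k}\le2(1-r)\sup_kk\rho^{2k}.
\]
Fix $r\in(0,1)$, depending only on $\rho$ and $\eta$, so that $\|h-U_rh\|_{L_4}\le\eta/6$.

Let $f$ map the unit disc conformally onto the set $\Omega$ of Fact~\ref{f:epp}, with $f(0)=0$. The $L_2$-valued function $w\mapsto U_{f(w)}h$ is holomorphic, so it has a power series $\sum_jw^jP_j$. Since $f^k$ vanishes to order $k$ at zero, $P_j$ is a polynomial of degree at most $j$. Cauchy's formula and Fact~\ref{f:epp} give $\|P_j\|_{L_4}\le1$.

Take $w=f^{-1}(r)$ and an integer $m$ with $|w|^{m+1}/(1-|w|)\le\eta/6$. Then $P=\mathrm{Re}\sum_{j\le m}w^jP_j$ satisfies $\|P-h\|_{L_4}\le\eta/3$. The polynomial $Q=P^2$ has degree at most $2m$, and
\[
\|Q-\psi\|_{L_2}\le\|P-h\|_{L_4}\|P+h\|_{L_4}\le\eta.\qedhere
\]
\end{proof}

\subsection{The upper bound}

Fix $\delta\in(0,1/2)$ and $\rho\in(0,1)$, and suppose that $\nid(K,\delta)\le n$. We will show that
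\begin{equation}\label{eq:goal}
\ngauss(K,\delta)\le2\rho^{-10}n+C(\rho,\delta).
\end{equation}
Letting $n\to\infty$ and then $\rho\to1$ gives the upper bound in Theorem~\ref{thm:two}.

We first create some slack in the error probability. When $\Sigma=I_d$, the sample mean is a sufficient statistic. Fact~\ref{f:convex} therefore gives a convex set $A$ such that, for each $\mu\in K$, the function $F(t)=\P(t\sqrt n\mu+G\in A)$ satisfies $F(0)\ge1-\delta$ and $F(1)\le\delta$. By Pr\'ekopa's theorem $F$ is log-concave. Hence, for $t\ge1/\rho$,
\[
F(t)\le\frac{F(1)^t}{F(0)^{t-1}}\le\delta_1:=\delta\Big(\frac{\delta}{1-\delta}\Big)^{1/\rho-1}<\delta.
\]
Define
\[
\xi=\frac{\delta-\delta_1}2,\qquad\beta=\frac{\xi\delta}3,\qquad\phi=\xi+(1-\xi)\mathbf 1_A,\qquad\psi=U_\rho\phi,\qquad n_1=\lceil\rho^{-4}n\rceil.
\]
Since $\E\,\psi(\theta+G)=\E\,\phi(\rho\theta+G)$ and $\rho\sqrt{n_1}\ge\sqrt n/\rho$, for all $\mu\in K$ we have
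\begin{equation}\label{eq:slack}
\E\,\psi(G)\ge1-\delta+3\beta,\qquad\E\,\psi(\sqrt{n_1}\mu+G)\le\xi+\delta_1\le\delta-3\beta.
\end{equation}

Take $\eta$ and $J$ from Lemma~\ref{l:complex}, then $D$ and $Q$ from Lemma~\ref{l:poly}, and then $N_0$ from Lemma~\ref{l:bias}. Note that $\|Q\|_{L_2}\le2$, and that $\eta,J,D,N_0$ depend only on $\rho$ and $\delta$. Draw $N=\lceil\max(2n_1/\rho^6,\,2J+2,\,N_0)\rceil$ samples, which is within the budget \eqref{eq:goal}. Run the following three checks on these same samples, and accept if all three accept.
\begin{enumerate}[nosep]
\item The tester of Lemma~\ref{l:complex} for $g=Q-\psi$, with $n_1$ in place of $n$.
\item The tester of Lemma~\ref{l:bias} for $Q$, with $n_1$ in place of $n$.
\item Accept with probability $\min\big(1,\,Q(n_1^{-1/2}\sum_{j\le n_1}X_j)\big)$.
\end{enumerate}

\paragraph{Completeness}
Since $\psi\le1$, check 3 accepts with probability at least $\E\,\psi(G)-\eta\ge1-\delta+2\beta$. Checks 1 and 2 each reject with probability at most $\beta$. By a union bound, the tester accepts with probability at least $1-\delta$.

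\paragraph{Soundness}
Let $p=\cN(\mu,\Sigma)$ with $\mu\in K$, and put $\theta=\sqrt{n_1}\mu$. If the rejection condition of Lemma~\ref{l:complex} or of Lemma~\ref{l:bias} holds, the tester accepts with probability at most $\beta\le\delta$. If neither holds, then by \eqref{eq:slack} check 3 accepts with probability at most
\[
\E\,Q(\theta+\Sigma^{1/2}G)\le\E\,Q(\theta+G)+\beta\le\E\,\psi(\theta+G)+2\beta\le\delta.
\]
This proves \eqref{eq:goal}.

\subsection{The lower bound}

Fix $n$ and $\delta$. We will take $\lambda$ large, and then $d$ large. Put $\chi=e^{n\lambda^2}-1$ and $s=\sqrt{32d/(\delta\chi)}$. Let $K$ consist of the vectors in $\{0,\lambda\}^d$ with between $s/2$ and $2s$ nonzero coordinates.

We first check that $\nid(K,\delta)\le n$. Let $\bar X$ be the mean of $n$ samples, and consider the statistic
\[
\sum_{j=1}^d\big(e^{n\lambda\bar X_j-n\lambda^2/2}-1\big).
\]
Its terms are independent. A term with $\mu_j=0$ has mean $0$ and variance $\chi$. A term with $\mu_j=\lambda$ has mean $\chi$ and a variance that does not depend on $d$. So the statistic has mean $0$ under the null and mean at least $s\chi/2$ on $K$. For large $d$, its variance is at most $2d\chi$ in both cases. By Chebyshev's inequality, thresholding at $s\chi/4$ errs with probability at most $32d/(s^2\chi)=\delta$.

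Now let $N=2n-1$ and $\sigma^2=1/(2n)$. Draw a random product Gaussian $p$ as follows: independently, each coordinate is $\cN(\lambda,\sigma^2)$ with probability $s/d$ and $\cN(0,1)$ otherwise. The mean of $p$ lies in $K$ with probability $1-o(1)$ as $d\to\infty$. A Gaussian integral gives
\[
\chi':=\chi^2\big(\cN(\lambda,\sigma^2)^{\otimes N}\,\big\|\,\cN(0,1)^{\otimes N}\big)=\big(\sigma^2(2-\sigma^2)\big)^{-N/2}\exp\Big(\frac{N\lambda^2}{2-\sigma^2}\Big)-1.
\]
The $d$ coordinates remain independent under the mixture $\E\,p^{\otimes N}$, so
\[
\chi^2\big(\E\,p^{\otimes N}\,\big\|\,\cN(0,I_d)^{\otimes N}\big)=\Big(1+\frac{s^2}{d^2}\chi'\Big)^d-1\le\exp\Big(\frac{32\chi'}{\delta\chi}\Big)-1.
\]
Since $N/(2-\sigma^2)<n$, we have $\chi'/\chi\to0$ as $\lambda\to\infty$. Fix $\lambda$ so large that the total variation distance between the mixture and the null is at most $(1-2\delta)/2$, uniformly in $d$. A tester with $N$ samples and error $\delta$ would distinguish them with advantage $1-2\delta-o(1)$, which is impossible for large $d$. Hence $\ngauss(K,\delta)\ge2n$. \qed

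\section{Proof of Theorem~\ref{thm:all}}

The three noise families enter the proof only through the following primitive.

\begin{definition}
An \emph{$(a,q,r)$-probe} for $\cF$ is a randomized map from samples of $p$ to a vector $V\in\R^d$ with two properties. If $p=\cN(0,I_d)$, then $V\sim\cN(0,I_d)$. If $p\in\cF$ has center $\mu$, then for every tensor $S$ of order $j\le r$,
\[
\P\big(|\langle S,H_j(V)\rangle|<|S(a\mu)|\big)\le q.
\]
\end{definition}

\begin{fact}[P\'olya~\cite{Pol28}]\label{f:polya}
If $P$ is a real polynomial of degree $j\ge1$ with leading coefficient $c$, then for every $t>0$ the set $\{s\in\R:|P(s)|\le|c|t^j\}$ has Lebesgue measure at most $4t$.
\end{fact}

\begin{lemma}\label{l:probe}
For all $a>0$, $q\in(0,1)$ and $r\ge1$, there exist:
\begin{enumerate}[label=(\roman*),nosep]
\item an $(a,q,r)$-probe for Gaussians that uses $O(1+a^2/q^2)$ samples, regardless of $r$;
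\item an $(a,1/8,r)$-probe for symmetric distributions that uses $O(a^2+\log(2r))$ samples;
\item an $(a,1/8,1)$-probe for log-concave distributions that uses $O(1+a^2)$ samples.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, $V$ is a linear combination of the samples whose coefficients form a unit vector independent of the data. This gives the first property. For the second, we may assume $j\ge1$ and $S(\mu)\ne0$. For any fixed $w\in\R^d$ and $\lambda>0$, the definition of $H_j$ shows that
\begin{equation}\label{eq:lead}
s\mapsto\langle S,H_j(w+s\lambda\mu)\rangle\quad\text{has degree $j$ and leading coefficient }S(\lambda\mu).
\end{equation}

(i) Take $b=\max(2,\lceil4a^2/q^2\rceil)$ samples. As in Algorithm~\ref{alg}, form independent vectors $Y\sim\cN(\sqrt b\mu,\Sigma)$ and $W_1\sim\cN(0,\Sigma)$. Draw $s$ uniformly from $[-1,1]$ and output $V=sY+\sqrt{1-s^2}\,W_1$. Given $s$, the vector $W=V-s\sqrt b\mu$ has law $\cN(0,\Sigma)$, so $W$ is independent of $s$. Condition on $W$, and apply \eqref{eq:lead} and Fact~\ref{f:polya} with $\lambda=\sqrt b$ and $t=q/2$. Since $t\lambda\ge a$, the failure probability is at most $4t/2=q$.

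(ii) Let $\ell=\lceil\log_2(32r)\rceil$. For $i=1,\dots,\ell$, let $M_i$ be the mean of a fresh batch of $b_i=\lceil(32a)^22^{-i}\rceil$ samples. This uses at most $(32a)^2+\ell$ samples. Draw independent uniform signs $\varepsilon_i$ and output
\[
V=\lambda\sum_{i=1}^\ell2^{-i}\varepsilon_iM_i,\qquad\text{where }\lambda=\Big(\sum_{i=1}^\ell4^{-i}/b_i\Big)^{-1/2}\ge32a.
\]
Then $V=s\lambda\mu+W$, with $s=\sum_i2^{-i}\varepsilon_i$ and $W=\lambda\sum_i2^{-i}\varepsilon_i(M_i-\mu)$. The vectors $M_i-\mu$ are independent and symmetric, so $W$ is independent of the signs. The scalar $s$ is uniform on $2^\ell$ points with spacing $2^{1-\ell}$.

Condition on $W$ and take $t=1/32$, so that $t\lambda\ge a$. The set in Fact~\ref{f:polya} is a union of at most $2r$ intervals, since their endpoints are roots of $P^2-c^2t^{2j}$. It therefore contains at most $4t\cdot2^{\ell-1}+2r$ of the possible values of $s$. The failure probability is at most $2t+2r2^{-\ell}\le1/8$.

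(iii) Output $V=b^{-1/2}\sum_{i\le b}X_i$ with $b=\lceil(8C_*a)^2\rceil$. The samples are jointly log-concave, and $\E|\langle S,V\rangle|\ge\sqrt b\,|S(\mu)|$. Apply Fact~\ref{f:cw} with $D=1$ and $\alpha=a/\sqrt b$.
\end{proof}

We now describe the tester. Suppose $\nid(K,\delta)\le n$. A majority vote over $t$ runs has error at most $(4\delta(1-\delta))^{t/2}=\delta^{\Omega(t)}$. So, after multiplying $n$ by a universal constant, we may assume that the identity-covariance tester has error at most $\eta=2^{-4L-1}$. This changes the claimed bounds by constant factors only.

By sufficiency, we may assume that this tester rejects with probability $g(\sqrt n\bar X)$ for some $g:\R^d\to[0,1]$. Let $T_k$ be the Hermite coefficients of $g$. Then
\begin{equation}\label{eq:norm}
\sum_kk!\,\|T_k\|^2=\E\,g(G)^2\le\E\,g(G)\le\eta.
\end{equation}
For $\mu\in K$ we have $\sum_{k\ge1}T_k(\sqrt n\mu)\ge1-2\eta>\sum_{k\ge1}4^{-k}$. Hence some $k\ge1$ satisfies
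\begin{equation}\label{eq:witness}
|T_k(\sqrt n\mu)|\ge4^{-k}.
\end{equation}
Call such a $k$ a \emph{witness} for $\mu$. By homogeneity, it is also a witness for $t\mu$ when $|t|\ge1$. By Cauchy--Schwarz and \eqref{eq:norm}, a witness satisfies $16^{-k}\le(n\|\mu\|_2^2)^k/k!$. Since $k!\ge(k/e)^k$, this gives
\begin{equation}\label{eq:degree}
k\le44\,n\|\mu\|_2^2.
\end{equation}

The tester examines a range of degrees $k$, reusing the same samples for all of them. For each $k$, it uses an integer $m=m_k\ge1$ and a number $q$ such that
\begin{equation}\label{eq:params}
m\le L+k,\qquad(4q)^m\le2^{-L}.
\end{equation}
We choose the range and the parameters below. The tester sets $a=\sqrt{512n/m}$ and runs $2m$ independent $(a,q,\lceil k/m\rceil)$-probes on disjoint batches, obtaining $V_1,\dots,V_{2m}$. It computes
\[
\Lambda_k=\max_\alpha\ \frac{k!}{\alpha_1!\cdots\alpha_{2m}!}\,\big\langle T_k,\ H_{\alpha_1}(V_1)\otimes\dots\otimes H_{\alpha_{2m}}(V_{2m})\big\rangle^2,
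\]
where $\alpha$ ranges over the $2m$-tuples of nonnegative integers with sum $k$. It rejects if $\Lambda_k\ge2^{-m}16^k$ for some examined $k$.

\paragraph{Completeness}
By Fact~\ref{f:herm} and \eqref{eq:kron}, each term in the maximum has expectation at most $k!\|T_k\|^2$. There are at most $2^{2m+k}$ terms. By Markov's inequality, degree $k$ causes rejection with probability at most $8^{m-k}k!\|T_k\|^2\le8^Lk!\|T_k\|^2$. Summing over $k$ and using \eqref{eq:norm}, the rejection probability is at most $8^L\eta\le\delta/2$.

\paragraph{Soundness}
Suppose that the center $\mu$ of $p$ has a witness $k$ in the examined range. Write $k=r_1+\dots+r_m$, with each $r_i$ equal to $\lfloor k/m\rfloor$ or $\lceil k/m\rceil$. This choice maximizes the multinomial coefficient with $m$ parts. There are at most $2^{m+k}$ such coefficients and they sum to $m^k$, so
\[
\frac{k!}{r_1!\cdots r_m!}\ge m^k2^{-m-k}.
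\]

Start from the expression
\[
T_k(a\mu)=\big\langle T_k,\ (a\mu)^{\otimes r_1}\otimes\dots\otimes(a\mu)^{\otimes r_m}\big\rangle
\]
and go through $j=1,\dots,2m$. At step $j$, try to replace the first remaining factor $(a\mu)^{\otimes r_i}$, if there is one, by $H_{r_i}(V_j)$. Make the replacement if it does not decrease the absolute value of the expression. Otherwise, say that step $j$ fails.

The contraction of $T_k$ with the other $m-1$ factors is a tensor of order $r_i$ determined by $V_1,\dots,V_{j-1}$. By the definition of a probe, step $j$ therefore fails with conditional probability at most $q$. The probability of $m$ or more failures is at most $\binom{2m}mq^m\le(4q)^m\le\delta$. Outside this event all $m$ factors are replaced, and the final expression is one of the inner products in the definition of $\Lambda_k$. Then \eqref{eq:witness} gives
\[
\Lambda_k\ge m^k2^{-m-k}\,T_k(a\mu)^2\ge m^k2^{-m-k}\Big(\frac{512}m\Big)^k16^{-k}=2^{-m}16^k,
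\]
and the tester rejects.

\paragraph{Sample complexity}
It remains to choose parameters satisfying \eqref{eq:params}, and to count samples using Lemma~\ref{l:probe}.

\emph{Gaussian alternatives.} Examine all $k\ge1$. With $u=1+L/n$, take
\[
q=\frac{u^{-1/4}}8,\qquad m=\Big\lceil\frac{L}{1+\frac14\log_2u}\Big\rceil\le L.
\]
The number of samples is $O(m+n/q^2)=O(m+n\sqrt u)$. Since $\sqrt u\log u\le u-1$, we have $1\le n\sqrt u\le L/\log u$. The total is thus $O(L/\log u)$, which is the upper bound in (a).

\emph{Log-concave alternatives.} By \eqref{eq:degree}, it is enough to examine $k\le44nR^2$. Take $q=1/8$ and $m=\max(L,k)$, so that $\lceil k/m\rceil=1$. Degree $k$ needs $O(m+n)=O(nR^2+L)$ samples.

\emph{Symmetric alternatives.} Examine $k\le44nR^2$, with $q=1/8$ and $m=L$. The number of samples is
\[
O\big(n+L\log(2+nR^2/L)\big)=O\big(n+L\log(2R)\big),
\]
where we used $L\log(1+n/L)\le n$. This completes (c).

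For (b), run the last tester with $R^2=8d$, which handles all centers of norm at most $R$. If the center has larger norm, then $\P(\|X\|_2>R)\ge1/2$ by symmetry. Under the null, this probability is at most $1/8$ by Markov's inequality. We therefore draw $O(L)$ further samples, and also reject if more than a quarter of them have norm above $R$. By Hoeffding's inequality, this extra check errs with probability at most $\delta/2$ in either case.

\paragraph{The lower bound in (a)}
Let $d=1$ and $K=\{\mu\}$ with $\mu=\sqrt{8L/n}$. With unit variance, thresholding the mean of $n$ samples at $\mu/2$ has error at most $e^{-n\mu^2/8}\le\delta$. So $\nid(K,\delta)\le n$. On the other hand,
\[
\mathrm{KL}\big(\cN(0,1)\,\big\|\,\cN(\mu,1+\mu^2)\big)=\tfrac12\log(1+\mu^2)\le4\log(1+L/n).
\]
By the data processing inequality, a tester that distinguishes these two distributions with $N$ samples and error $\delta$ must satisfy
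\[
4N\log(1+L/n)\ge(1-2\delta)\log\frac{1-\delta}\delta=\Omega(L).
\]
Hence $\Cost(n,\delta)=\Omega(L/\log(1+L/n))$. \qed

\end{document}
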